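# Longest Common Subsequences via Neural Networks of Subquadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertrich and Skutella converted the dynamic programs for the Knapsack Problem and several other problems into neural networks with rectified linear units, spending at least one neuron on every step of the program. For the longest common subsequence of two integer sequences of length $n$, this gives size $\mathcal O(n^2)$. We show that size $n^{5/3}(\log n)^{\mathcal O(1)}$ suffices to compute the exact length on all inputs, and likewise the edit distance. The main tool lets a single neuron serve many computations that branch on the same input bit. It also evaluates a $(\min,+)$ recursion on bounded integers with a number of neurons nearly linear in the number of states, even if there are quadratically many transitions. For the All-Pairs Shortest Path Problem with polynomially bounded integer lengths, the optimal size is therefore $n^2$ up to logarithmic factors. Our networks are dense and have weights of polynomially many bits, so they do not yield faster algorithms.

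## 1. Introduction

Exact constructions tell us what neural networks (NNs) can compute with a given number of neurons. Hertrich and Skutella (2023) showed that dynamic programming is a rich source of such constructions. Starting from the Knapsack Problem, they obtained provably correct NNs for longest common subsequences, shortest paths, and traveling salesperson tours. They left open how far their bounds can be improved.

Each of these networks follows its dynamic program step by step, so its size is at least the size of the table. This suggests the following question.

> *Can a neural network solve a classical dynamic programming problem with polynomially fewer neurons than the table has entries?*

We give a positive answer in the case where the direct translation looks least wasteful.

### The Longest Common Subsequence Problem

Given integer sequences $x_1,\dots,x_n$ and $y_1,\dots,y_n$, the task is to find the length $\operatorname{lcs}(x,y)$ of a longest common subsequence (LCS). The textbook table has $n^2$ entries, and the NN of Hertrich and Skutella (2023, Section 6) needs only a constant number of neurons for each.

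Known exact algorithms save logarithmic factors (Masek and Paterson 1980, Bille and Farach-Colton 2008). A polynomial saving in running time would imply new circuit lower bounds (Abboud et al. 2016). Recent advances concern approximation (Mao and Rubinstein 2026, OpenAI 2026). To our knowledge, no exact algorithm, Boolean circuit, or NN of cost $\mathcal O(n^{2-\delta})$ with $\delta>0$ was known.

### Related work

Hertrich and Sering (2021) construct exact NNs for spanning trees and maximum flows. Kratsios et al. (2026) obtain NNs for shortest paths from a general translation of circuits. Both simulate a given computation operation by operation. All-pairs shortest paths can now be found in truly subcubic time (Alman and Vassilevska Williams 2026, Saha and Ye 2026), but we know of no nearly quadratic algorithm.

Our proofs use several earlier ideas.

- The description of a part of the LCS table by a permutation is due to Tiskin (2007). Its interpretation by comparator networks is due to Krusche and Tiskin (2009). Lemma 5 restates what we need from this theory.
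- Long numbers were used for shortest paths by Yuval (1976), and for storing bits in NNs by Bartlett et al. (1998).
- Batching by Chinese remaindering, and controlling growth along a branching program, are familiar from homomorphic encryption (Smart and Vercauteren 2014, Brakerski and Vaikuntanathan 2014). The batch evaluation protocol of Williams (2016) is close in spirit, but it relies on a prover.
- Locating errors through the denominator of a fraction comes from Chinese remainder codes (Mandelbaum 1976, Goldreich et al. 2000).
- Section 5 combines sampling of violated constraints (Clarkson 1995) with isolation (Valiant and Vazirani 1986).

### Our contribution

Throughout, $\tilde{\mathcal O}$ hides factors that are polylogarithmic in the parameters of the statement.

In Section 3, we show that an NN can test outputs of many programs for zero with far fewer neurons than these programs have gates. In Section 4, we deduce our main result: an NN of size $\tilde{\mathcal O}(n^{5/3})$ computes $\operatorname{lcs}(x,y)$ for all $x,y\in\mathbb Z^n$. The network model, the size measure, and the set of inputs are those of Hertrich and Skutella. The lower bound we can prove is $\Omega(n\log n)$, so the optimal exponent remains open.

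In Section 5, we apply the same tool to $(\min,+)$ recursions on $\beta$-bit integers. For all-pairs shortest paths, we obtain size $\tilde{\mathcal O}(n^2\beta)$ in place of $\mathcal O(n^3\log^2 n)$, together with a lower bound of $n(n-1)$. For constrained shortest paths, the dependence on the length bound drops from quadratic to nearly linear. These two upper bounds require integer data, whereas the earlier networks also accept real arc lengths and real resource values, respectively.

### Uniformity and precision

All our weights are rational numbers of polynomial encoding length. They are explicit apart from the choice of some primes and, in Section 5, some subsets. As in Adleman (1978), we show that a random choice is likely to work for all inputs simultaneously. The networks can thus be generated in randomized polynomial time, and we do not claim a deterministic construction. We optimize only the number of neurons. The depth and the number of arcs are large.

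## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1[\cdot]$ denotes the indicator of a condition.

### Neural networks and basic operations

An NN is a directed acyclic graph in which every hidden neuron applies $\sigma(z)=\max\{0,z\}$ to an affine function of inputs and earlier neurons. The outputs are affine functions of inputs and neurons. Arcs may skip layers, and the *size* is the number of hidden neurons. In particular, affine combinations of quantities already computed cost nothing.

A minimum or maximum of two numbers costs one neuron. We also use *tests* and *switches*:

$$
\begin{aligned}
\mathbf 1[a>0]&=\sigma(a/\delta)-\sigma(a/\delta-1) &&\text{if } a\notin(0,\delta),\\
\xi\cdot a&=\sigma\bigl(a+U(2\xi-1)\bigr)-U\xi &&\text{if } \xi\in\{0,1\},\ |a|\le U.
\end{aligned}
$$

Here $\delta,U>0$ must be known when the NN is built. A quantity is *bounded* if such a $U$ is known. For integers, $\delta=1$ works.

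A conditional assignment of bounded quantities therefore costs $\mathcal O(1)$ neurons, however long the numbers are. The binary digits of an integer in $[0,2^L)$ cost $\mathcal O(L)$ neurons.

**Lemma 1.** *Consider records consisting of an integer key and $\mathcal O(1)$ bounded rational fields.*

*(a) An NN of size $\tilde{\mathcal O}(m)$ sorts $m$ records by key.*

*(b) Given $m$ records with bounded keys and $m'$ bounded integer requests, an NN of size $\tilde{\mathcal O}(m+m')$ returns for each request a record with the largest key not exceeding it, provided one exists.*

*Proof.* For (a), use the sorting network of Batcher (1968), which has $\mathcal O(m\log^2m)$ comparators. A comparator outputs the minimum and maximum of the keys and exchanges the fields according to one test.

For (b), sort records and requests together, with records first in case of ties. Scan the list, remembering the last record seen and copying it to each request. Then sort back by original position. ∎

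We call operation (b) a *lookup*.

### The dynamic program for the LCS Problem

Let $\Delta(i,j)=i+j-2\operatorname{lcs}(x_1\dots x_i,\,y_1\dots y_j)$. The textbook recursion becomes $\Delta(i,0)=i$, $\Delta(0,j)=j$, and

$$
\Delta(i,j)=\begin{cases}\Delta(i-1,j-1)&\text{if }x_i=y_j,\\ 1+\min\{\Delta(i,j-1),\Delta(i-1,j)\}&\text{otherwise.}\end{cases}
$$

We process the *cells* $(i,j)\in[n]^2$ by antidiagonals $i+j=2,\dots,2n$. For each $z\in\{-n,\dots,n\}$, we keep only the latest value $h(z)$ of $\Delta$ on the diagonal $j-i=z$. Initially $h(z)=|z|$. A cell $(i,j)$ at *position* $z=j-i$ does nothing if $x_i=y_j$, and otherwise sets

$$
h(z)\leftarrow 1+\min\{h(z-1),h(z+1)\}.\tag{1}
$$

The positions on one antidiagonal have equal parity, so their updates do not interfere. At the end, $h(0)=2n-2\operatorname{lcs}(x,y)$.

A *profile* is a function $h\colon\{-n,\dots,n\}\to\mathbb Z$ whose *slopes* $h'(z)=h(z)-h(z-1)$ all equal $\pm1$. Checking the four cases shows that (1) sorts the pair $(h'(z),h'(z+1))$ into nonincreasing order. Hence profiles remain profiles, and an update raises $h(z)$ by $0$ or $2$. The value $h(-n)$ never changes.

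## 3. Evaluating Many Programs with Few Neurons

### High-level idea of the construction

A *switching program* of depth $d$ on input bits $\xi_1,\dots,\xi_N$ consists of gates, each with a *level* in $[d]$. A gate $g$ has the value $\xi_\nu\cdot A_g$. Here $\nu\in[N]$ is fixed for the gate, and $A_g$ is an affine form with integer coefficients in the values of gates of lower level. The *type* of $g$ is the pair consisting of its level and $\nu$. The *outputs* of the program are affine forms with integer coefficients in the gate values.

Now consider several programs on the same bits. For each type, take the largest number of gates of this type in a single program. The *load* of the family is the sum of these numbers over all types.

We give the programs pairwise coprime moduli $Q_k$. An integer $c$ in program $k$ is represented by any rational number that differs from $c/Q_k$ by an integer. If we add $R$ such numbers from different programs, we can separate them again by multiplying with suitable integers. These multiplications are just weights, so one switch executes $R$ gates of the same type.

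The price is that the integer parts grow from level to level. Removing them from every number would be too expensive. We instead add the results of all programs and examine only the denominator of this sum.

**Theorem 1.** *Consider $K$ switching programs of depth $d$ on $N$ bits, with $W$ gates in total and load $\Lambda$. Suppose that each has $S$ outputs, always of absolute value less than $2^B$. Fix functions $s_1,\dots,s_K\colon\{0,1\}^N\to[S]$, and let $a_k(\xi)$ be output number $s_k(\xi)$ of program $k$. For every positive integer $R$, there is an NN of size*

$$
\tilde{\mathcal O}\Bigl(K+S+\Lambda+\frac{W+KS}{R}+(Rd+N)B\Bigr)
$$

*that maps $(\xi,s_1(\xi),\dots,s_K(\xi))$ to the $K$ bits $\mathbf 1[a_k(\xi)\ne0]$, for every $\xi\in\{0,1\}^N$.*

### Details of the construction and correctness

For rational numbers, $X\equiv X'$ means $X-X'\in\mathbb Z$. We first run the programs.

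**Lemma 2.** *Let $Q_1,\dots,Q_K\in[2,2^\ell]$ be pairwise coprime integers. In the setting of Theorem 1, an NN of size $\tilde{\mathcal O}(K+S+\Lambda+(W+KS)/R)$ computes numbers $Z_k\equiv a_k/Q_k$ with $|Z_k|\le 2^{\tilde{\mathcal O}(Rd\ell)}$ for all $k\in[K]$.*

*Proof.* Let $G\subseteq[K]$ with $|G|\le R$, and let $k\in G$. The Chinese remainder theorem gives an integer $e_{G,k}\in[0,2^{R\ell}]$ that is $1$ modulo $Q_k$ and divisible by $Q_j$ for all other $j\in G$. For integers $c_j$,

$$
X\equiv\sum_{j\in G}\frac{c_j}{Q_j}\quad\Longrightarrow\quad e_{G,k}X\equiv\frac{c_k}{Q_k}.\tag{2}
$$

Suppose a type occurs $w\ge1$ times in total, and let $\mu$ be its largest multiplicity in one program. List its gates program by program and deal them cyclically into $\max\{\mu,\lceil w/R\rceil\}\le\mu+w/R$ *bundles*. Each bundle has at most $R$ gates, all from different programs. Over all types, there are at most $\Lambda+W/R$ bundles.

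By induction on the level, we compute for each gate $g$ of program $k$ a number $Y_g\equiv\operatorname{val}(g)/Q_k$. Given a form $A=c_0+\sum_gc_g\operatorname{val}(g)$ of program $k$, reduce its coefficients modulo $Q_k$ into $[0,Q_k)$ and put

$$
\hat A=\frac{c_0}{Q_k}+\sum_gc_gY_g\equiv\frac{A}{Q_k}.
$$

For a bundle $\mathcal B$ with input bit $\xi_\nu$, one switch computes $X=\xi_\nu\sum_{g\in\mathcal B}\hat A_g$. Let $G$ be the set of programs represented in $\mathcal B$. By (2), we can take $Y_g=e_{G,k}X$ for the gate $g\in\mathcal B$ of program $k$.

If $U\ge1$ bounds all $|Y_g|$ on lower levels, then $|\hat A_g|\le(W+1)2^\ell U$. The new numbers are thus bounded by $\gamma U$, where $\gamma=R(W+1)2^{(R+1)\ell}$. This also supplies the bounds needed for the switches.

It remains to select the outputs. Partition $[K]$ into $\lceil K/R\rceil$ groups $G$ of size at most $R$. If $A_{k,s}$ is output $s$ of program $k$, the numbers $X_{G,s}=\sum_{k\in G}\hat A_{k,s}$ cost no neurons. A lookup with $S$ records and $|G|$ requests delivers $X_{G,s_k}$ for all $k\in G$. Set $Z_k=e_{G,k}X_{G,s_k}$. Then $Z_k\equiv a_k/Q_k$ by (2), and $|Z_k|\le\gamma^{d+1}$. The lookups have total size $\tilde{\mathcal O}(K+S\lceil K/R\rceil)$. ∎

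The next lemma shows that the denominator of a long fraction is cheap to inspect.

**Lemma 3.** *Fix primes $q_1,\dots,q_K$ and an integer $L\ge2$. There is an NN of size $\mathcal O((L+K)\log L)$ with the following property. Given a rational number $Z$ with $|Z|<2^L$ whose denominator in lowest terms is $D<2^L$, it outputs all bits $\mathbf 1[q_k\mid D]$.*

*Proof.* All numbers below are integer multiples of $1/D$, so tests can use $\delta=2^{-L}$.

We run a version of Euclid's algorithm on $(a,a')=(|Z|,1)$. In each step, order the pair so that $a\ge a'$, and set $a''=a'$. For $i=\lceil\log_2(2L)\rceil,\dots,0$, multiply $a''$ by $2^{2^i}$ if the result is at most $a$. Then replace $a$ by $a-a''$. A step costs $\mathcal O(\log L)$ neurons.

If $a'=0$, the step changes nothing. Otherwise $a/a'<2^{2L}$, so $a''$ is the largest number of the form $2^ja'$ not exceeding $a$, and $a$ is at least halved. The integers $Da$ and $Da'$ remain coprime, and their product is initially less than $2^{3L}$. After $3L$ steps, one of them is zero, and hence $a+a'=1/D$.

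Long division now gives the binary digits $D_j$ of $D$. Start with $r=1$. For $j=L-1,\dots,0$, set $D_j=\mathbf 1[r\ge2^j/D]$ and subtract $D_j\cdot2^j/D$ from $r$. This costs $\mathcal O(L)$ neurons.

Finally, the affine expression $\sum_jD_j\,(2^j\bmod q_k)$ is congruent to $D$ modulo $q_k$ and lies in $[0,Lq_k)$. Conditional subtraction of $2^iq_k$ for $i=\lceil\log_2L\rceil,\dots,0$ leaves $D\bmod q_k$, which we test. This costs $\mathcal O(\log L)$ neurons per prime. ∎

Small moduli keep the denominator short, but they can make a nonzero output look like zero. We cannot exclude such errors on every input. We can, however, keep their number small.

**Lemma 4.** *Among the first $4K^2B$ primes, there are distinct $q_1,\dots,q_K$ such that, for every $\xi$, fewer than $N$ indices $k$ satisfy both $a_k(\xi)\ne0$ and $q_k\mid a_k(\xi)$.*

*Proof.* Split these primes into $K$ pools of size $4KB$, and draw $q_k$ uniformly and independently from pool $k$. A nonzero $a_k(\xi)$ has fewer than $B$ prime divisors, so $q_k$ divides it with probability at most $1/(4K)$. For fixed $\xi$, this happens for at least $N$ indices with probability at most $K^N(4K)^{-N}=4^{-N}$. A union bound over all $\xi$ gives failure probability at most $2^{-N}$. ∎

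*Proof of Theorem 1.* Take the primes from Lemma 4. They are at most $2^\ell$ with $\ell=\tilde{\mathcal O}(1)$. We use the fact that a sum of reduced fractions with pairwise coprime denominators has the product of these denominators as its reduced denominator.

First apply Lemma 2 with $Q_k=q_k$, and form

$$
Z=\sum_kZ_k\equiv\sum_k\frac{a_k}{q_k}.
$$

The denominator of $Z$ is the product of those $q_k$ that do not divide $a_k$, so it is at most $2^{K\ell}$. Lemma 3 with $L=\tilde{\mathcal O}(K+Rd)$ therefore yields the bits $\zeta_k=\mathbf 1[q_k\mid a_k]$.

Next apply Lemma 2 with $Q_k=q_k^B$, obtaining numbers $Z_k'$. With $K$ switches, form

$$
Z'=\sum_k\zeta_kZ_k'\equiv\sum_k\frac{\zeta_ka_k}{q_k^B}.
$$

Since $|a_k|<q_k^B$, the $k$-th fraction is nonintegral exactly if $\zeta_k=1$ and $a_k\ne0$. In that case, its denominator is a power of $q_k$. By Lemma 4, there are fewer than $N$ such indices. The denominator $D'$ of $Z'$ is thus at most $2^{NB\ell}$, and Lemma 3 applies with $L=\tilde{\mathcal O}((Rd+N)B)$.

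Now $a_k\ne0$ if and only if $\zeta_k=0$ or $q_k\mid D'$. Adding the sizes proves the theorem. ∎

## 4. A Subquadratic NN for the LCS Problem

### High-level idea of the construction

We divide the antidiagonals into $\mathcal O(n/b)$ *phases*, each consisting of at most $b$ consecutive antidiagonals. Although a phase contains up to $nb$ cells, its effect on every profile is determined by a permutation of $2n$ elements. Once the permutations are known, each phase can be executed with $\tilde{\mathcal O}(n)$ neurons.

We find all entries of all permutations simultaneously, by binary search. Each question in this search asks whether a certain number of paths is zero. Many of these counts branch on the same letter, so Theorem 1 answers a whole round of questions with $\tilde{\mathcal O}(n^2/b+nb^2)$ neurons. We then choose $b\approx n^{1/3}$.

**Theorem 2.** *For every $n$, an NN of size $\tilde{\mathcal O}(n^{5/3})$ computes $\operatorname{lcs}(x,y)$ for all $x,y\in\mathbb Z^n$. Every NN with this property has size at least $\log_2n!$.*

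The upper bound also holds for the edit distance. If $\bar x,\bar y$ arise by inserting one common new symbol before every letter, then the edit distance of $x$ and $y$ is $2n-\operatorname{lcs}(\bar x,\bar y)$ (Tiskin 2007). Such a symbol is available after the first step below.

### Details of the construction and correctness

We first shorten the letters. Sort all $2n$ letters together with their original positions, using Lemma 1(a). Replace each letter by the number of strict increases up to its place in the sorted list, and sort back. This preserves equality of letters and yields values in $\{0,\dots,2n-1\}$. Extract their $\lambda=\lceil\log_2(2n)\rceil$ binary digits. With $\tilde{\mathcal O}(n)$ neurons, we have obtained a string $\xi$ of $N=2n\lambda$ bits, on which everything else depends.

Fix a phase, and let $T$ be the map on profiles defined by its cells. For $u,v\in\{-n,\dots,n\}$, let $H(u,v)$ be the value at $v$ of the image under $T$ of the profile $z\mapsto|z-u|$.

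On slopes, $T$ acts as a comparator network with wires $-n+1,\dots,n$. A mismatch at position $z$ puts the larger of two entries on wire $z$ and the smaller on wire $z+1$. Feed the number $w$ into wire $w$, for every $w$, and let $\pi(w)$ be the wire on which it leaves. Then $\pi$ is a permutation with $|\pi(w)-w|\le b$.

**Lemma 5.** *For all $u>-n$ and all $v$,*

$$
H(u,v)-H(u-1,v)=1-2\cdot\mathbf 1[\pi(u)\le v].\tag{3}
$$

*Moreover, for every profile $h$,*

$$
(Th)(v)=h(-n)+n+v+\min_{-n\le u\le n}\ \sum_{w=-n+1}^{u}\bigl(h'(w)+1-2\cdot\mathbf 1[\pi(w)\le v]\bigr).\tag{4}
$$

*Proof.* The slope of $|z-u|$ on wire $w$ is $-1$ for $w\le u$ and $+1$ otherwise. This is a nondecreasing function of $w$, and comparators commute with nondecreasing functions. Thus the slope of $H(u,\cdot)$ on wire $\pi(w)$ is $-1$ exactly if $w\le u$. The slopes of $H(u,\cdot)$ and $H(u-1,\cdot)$ therefore differ only on wire $\pi(u)$, where the difference is $-2$. Since $H(u,-n)=u+n$, we obtain (3). We also obtain $H(-n,v)=n+v$.

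Every profile satisfies $h(z)=\min_u\{h(u)+|z-u|\}$. Rule (1), applied to arbitrary functions, commutes with pointwise minima and with adding constants. Hence $(Th)(v)=\min_u\{h(u)+H(u,v)\}$. Writing $h(u)$ and $H(u,v)$ as telescoping sums starting at $u=-n$ gives (4). ∎

Evaluating (4) separately for each $v$ would be too expensive, so we share the work.

**Lemma 6.** *An NN of size $\tilde{\mathcal O}(n)$ computes $Th$ from $\pi$ and a profile $h$.*

*Proof.* For an interval $I$ of wires, consider the summands in (4) with $w\in I$. Let $s_I(v)$ be their sum and $m_I(v)$ their smallest prefix sum, including the empty prefix. These functions change only at points of $\pi(I)$. We store them in a table with the $|I|+1$ keys $\{-n\}\cup\pi(I)$, so that a lookup evaluates them at any $v$.

The table for one wire costs $\mathcal O(1)$ neurons. If $I$ consists of a left part $I_1$ and a right part $I_2$, then

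$$
s_I=s_{I_1}+s_{I_2},\qquad m_I=\min\{m_{I_1},\ s_{I_1}+m_{I_2}\}.
$$

Two lookups thus produce the table for $I$ with $\tilde{\mathcal O}(|I|)$ neurons. Merging along a balanced binary tree costs $\tilde{\mathcal O}(n)$ neurons in total. One more lookup evaluates (4) for all $v$. ∎

By (3), we can find $\pi$ if we can evaluate $H$. We now express this in terms of switching programs.

**Lemma 7.** *Let $b\le n$. For each phase and each $u\in\{-n,\dots,n\}$, there is a switching program on $\xi$ with outputs $c(v,t)$, for $|v-u|\le4b$ and $0\le t\le4b$, such that*

$$
c(v,t)\ne0\iff H(u,v)\le t\qquad\text{whenever }|v|\le n.
$$

*The family of all these programs has parameters*

$$
K=\mathcal O(n^2/b),\quad S=\mathcal O(b^2),\quad B=b+1,\quad d=\tilde{\mathcal O}(b),\quad W=\tilde{\mathcal O}(n^2b^2),\quad\Lambda=\tilde{\mathcal O}(nb^2).
$$

*Proof.* Start with the array $c(z,t)=\mathbf 1[\,|z-u|\le t\,]$, for $|z|\le n$ and integers $t\le4b$. A cell $(i,j)$ at position $z$ performs, for every $t$, the update

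$$
c(z,t)\leftarrow \bar c+\mathbf 1[x_i=y_j]\,\bigl(c(z,t)-\bar c\bigr),\qquad \bar c=c(z-1,t-1)+c(z+1,t-1).\tag{5}
$$

Compare this with (1), started from the profile $|z-u|$. By induction, all entries are nonnegative, and $c(z,t)>0$ exactly if the current profile is at most $t$ at $z$. Each antidiagonal at most doubles the largest entry, so all entries are at most $2^b$.

Profiles never decrease. Entries with $t<|z-u|$ therefore remain zero, and we replace them by the constant $0$. Outputs with $|v|>n$ are also set to $0$. Only $\mathcal O(b^2)$ entries are left, and they undergo $\mathcal O(b^3)$ updates during the phase.

In (5), we must multiply an affine form $A$ by $\mathbf 1[x_i=y_j]$. We treat the $\lambda$ digits in turn. If $\alpha$ and $\alpha'$ are corresponding digits of $x_i$ and $y_j$, introduce the gates $g=\alpha A$ and $g'=\alpha'(2g-A)$, and continue with the form

$$
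A-g+g'=(1-\alpha-\alpha'+2\alpha\alpha')A=\mathbf 1[\alpha=\alpha']\,A.
$$

All updates on the $\tau$-th antidiagonal of the phase use the levels $2\lambda(\tau-1)+1,\dots,2\lambda\tau$. Thus $d=2\lambda b$, and each program has $\mathcal O(b^3\lambda)$ gates. This gives all parameters except the load.

Within one program, a level determines an antidiagonal, and a given letter belongs to at most one cell of that antidiagonal. Hence each type occurs at most once for every $t\in\{0,\dots,4b\}$. There are at most $Nd$ types, so $\Lambda\le(4b+1)Nd=\tilde{\mathcal O}(nb^2)$. ∎

*Proof of Theorem 2.* Let $b=\lceil n^{1/3}\rceil$. Apply Theorem 1 with $R=n$ to the programs of Lemma 7. One application, which we call a *round*, tests one selected output of every program. Its size is

$$
\tilde{\mathcal O}\Bigl(\frac{n^2}b+b^2+nb^2+\frac{n^2b^2+n^2b}{n}+(nb+n)b\Bigr)=\tilde{\mathcal O}(n^{5/3}).
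$$

If $|v-u|\le b+1$, then $0\le H(u,v)\le|v-u|+2b\le4b$. Binary search over $t$ thus determines one such value $H(u,v)$ for every program in $\mathcal O(\log n)$ rounds.

For all phases and all wires $u$ simultaneously, we now find $\pi(u)$ by binary search among the wires in $[u-b,u+b]$. By (3), a comparison of $\pi(u)$ with the current guess $v_u$ requires $H(u,v_u)$ and $H(u-1,v_u)$. We first obtain all values of the former kind and then all values of the latter kind, so each program receives one question per round. Idle programs test an arbitrary fixed output.

Altogether, this takes $\mathcal O(\log^2n)$ rounds, with $\mathcal O(K)$ neurons of bookkeeping per round. Earlier rounds are exact, so the outputs selected in each round are fixed functions of $\xi$, as Theorem 1 requires.

Finally, start with $h(z)=|z|$, apply Lemma 6 phase by phase, and output $n-h(0)/2$. This costs $\tilde{\mathcal O}(n^2/b)$ neurons and proves the upper bound.

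The lower bound is a standard counting argument in the style of Dobkin and Lipton (1979). The inputs on which a prescribed set of neurons has positive activation, and all others do not, form a convex set on which the NN is affine. An NN of size $s$ has at most $2^s$ such sets.

Let $C=(2n)!$ and $x=C\cdot(2,4,\dots,2n)$, and let $y$ range over the permutations of $C\cdot(1,3,\dots,2n-1)$. The correct output is always $0$. If $2^s<n!$, two such vectors $y,y'$ lie in the same convex set, and the NN outputs $0$ on the segment between them. Choose $j$ with $y_j=aC<a'C=y_j'$. The point $y+(y'-y)/(a'-a)$ is integral and lies on this segment. Its $j$-th entry $(a+1)C$ occurs in $x$, so the correct output there is positive, a contradiction. ∎

## 5. Neural Networks for Shortest Path Problems

For shortest paths, the table is small and the cost lies in the transitions between its entries. Theorem 1 removes almost all of this cost.

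### A general recursion step

**Theorem 3.** *Let $M\ge2$, and let $E\subseteq[M]^3$ be a set of triples in which every index occurs at most $M$ times in each position. An NN of size $\tilde{\mathcal O}(M\beta)$ computes, for all tables $f,F\colon[M]\to\{0,\dots,2^\beta-1\}$, the table*

$$
F^*(w)=\min\Bigl\{F(w),\ \min_{(u,v,w)\in E}\bigl(f(u)+f(v)\bigr)\Bigr\}.
$$

The two tables have $N=2M\beta$ bits. Call a triple $(u,v,w)\in E$ *violated* if $f(u)+f(v)<F(w)$. Let $\mathcal V$ consist of the at most $2^N$ sets that occur as the set of all violated triples. We search for violated triples in fixed subsets of $E$, called *buckets*.

**Lemma 8.** *There are $\tilde{\mathcal O}(N)$ buckets with the following properties.*

1. *Their total cardinality is $\tilde{\mathcal O}(M^2)$.*
2. *Each index occurs $\mathcal O(\log N)$ times in each bucket.*
3. *If $V,V'\in\mathcal V$ satisfy $V'\subseteq V$ and $|V'|>|V|/2$, then some bucket meets $V$ in exactly one triple, and this triple lies in $V'$.*

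*Proof.* For each $l=0,\dots,\lceil\log_2M\rceil$, draw $\lceil112N\ln N\rceil$ buckets, including every triple independently with probability $p_l=1/(2^{l+1}N)$.

Since $|E|\le M^2$, the expected total cardinality is $\mathcal O(M^2\log N)$. An index belongs to at most $3M$ triples, and $p_l\le1/(4M)$. A bucket therefore contains at least $j$ of these triples with probability at most $(3/4)^j$. By Markov's inequality and a union bound, respectively, properties 1 and 2 each hold with probability at least $7/8$.

For property 3, put $t=|V|\ge1$ and $t^*=\min\{t,N\}$. Take the least $l$ with $2^lN\ge t$. Then $t^*/(4N)\le tp_l\le1/2$. A bucket drawn for this $l$ has the desired property with probability

$$
|V'|\,p_l(1-p_l)^{t-1}\ge\frac{tp_l}{4}\ge\frac{t^*}{16N}.
$$

All these buckets fail with probability at most $N^{-7t^*}$. The number of pairs $(V,V')$ with $|V|=t$ is at most $\min\{(2M^2)^t,4^N\}\le N^{2t^*}$. Summing over $t\le M^2\le N^2$ bounds the failure probability by $N^{-3}\le1/8$. ∎

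*Proof of Theorem 3.* Name each triple by the binary encodings of its three indices. For each bucket, each digit position of the names, and each $\epsilon\in\{0,1\}$, we define a switching program. It counts the violated triples in the bucket whose name has digit $\epsilon$ in that position.

An automaton with $\mathcal O(1)$ states decides whether $f(u)+f(v)-F(w)<0$. It reads the digits of the three numbers alternately, starting with the least significant ones, and keeps the carry. Represent its state by an indicator vector. Reading a bit takes one gate per state, which multiplies the indicator by that bit. The new indicators are integer affine forms in these products and the old indicators. The output of the program is the sum of the acceptance indicators of its triples.

Each input bit is read on at most two levels. Lemma 8 thus gives

$$
K,\Lambda=\tilde{\mathcal O}(N),\quad W=\tilde{\mathcal O}(M^2\beta),\quad d=3\beta,\quad S=1,\quad B=\mathcal O(\log M).
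$$

After extracting the $N$ input bits, we use Theorem 1 with $R=M$ to test all counts with $\tilde{\mathcal O}(M\beta)$ neurons.

A bucket contains exactly one violated triple if and only if, in every digit position, exactly one of the two counts is nonzero. In that case, the tests spell out the triple $(u,v,w)$. Using lookups in $f$, the bucket offers the value $f(u)+f(v)$ to the index $w$. Every other bucket offers $F(1)$ to the index $1$, and each index $w$ is also offered $F(w)$.

We replace $F(w)$ by its smallest offer. To do so, give an offer $o$ to $w$ the key $w2^\beta-o$, and look up the requests $w2^\beta$. This works because all offers lie in $[0,2^\beta)$, and it costs $\tilde{\mathcal O}(N)$ neurons.

The new table lies between $F^*$ and the old table. Let $V$ and $V'\subseteq V$ be the violated sets before and after the update. No triple that was the only member of $V$ in some bucket belongs to $V'$. Property 3 therefore implies $|V'|\le|V|/2$. After $\mathcal O(\log M)$ repetitions, no triple is violated, and the table equals $F^*$. ∎

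### All-Pairs Shortest Path Problem

**Corollary 1.** *Let $n\ge3$ and $\beta\ge2$. An NN of size $\tilde{\mathcal O}(n^2\beta)$ computes all distances in a complete digraph on $n$ vertices with arc lengths in $\{0,\dots,2^\beta-1\}$. Every such NN has size at least $n(n-1)$.*

*Proof.* Min-plus squaring of a matrix with zero diagonal is the case $f=F$ of Theorem 3, with $M=n^2$ and triples $((u,w),(w,v),(u,v))$. We apply it $\lceil\log_2n\rceil$ times.

Suppose an NN has fewer than $n(n-1)$ hidden neurons. Then some nontrivial combination $\sum_{u\ne v}\alpha_{uv}\operatorname{dist}(u,v)$ of its outputs involves no hidden neuron, and is thus affine in the lengths. Choose $u,v$ with $\alpha_{uv}\ne0$ and a third vertex $w$. Let the arcs $(u,w)$ and $(w,v)$ have length $1$ or $3$, and all other arcs length $3$.

The alternating sum over these four instances vanishes for every affine function and for every distance other than $\operatorname{dist}(u,v)$. For $\operatorname{dist}(u,v)$, it equals $2-3-3+3=-1$, a contradiction. ∎

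### Constrained Shortest Path Problem

Here every arc has a nonnegative integer length and a nonnegative integer resource value. Let $c^*$ bound the relevant path lengths, and let the resource limit be less than $2^\beta-1$. For $0\le c\le c^*$, let $f(c,u,v)$ be the least resource consumption of a $u$-$v$-path of length at most $c$, truncated at $2^\beta-1$.

For paths with at most one arc, each entry costs $\mathcal O(1)$ neurons. The update

$$
f(c,u,v)\leftarrow\min_{w,\ 0\le c'\le c}\bigl\{f(c',u,w)+f(c-c',w,v)\bigr\}
$$

doubles the permitted number of arcs. It is an instance of Theorem 3 with $M=n^2(c^*+1)$. The whole table is therefore computed by an NN of size $\tilde{\mathcal O}(n^2c^*\beta)$, compared with $\mathcal O(n^2(c^*)^2\log n)$ in Hertrich and Skutella (2023).

## 6. Conclusions and Future Work

The number of neurons needed for a dynamic programming problem can be polynomially smaller than both its table and the best known running time. For all-pairs shortest paths with polynomially bounded integer lengths, we have determined this number up to logarithmic factors. For the LCS Problem, it lies between $\Omega(n\log n)$ and $\tilde{\mathcal O}(n^{5/3})$, and closing this gap is the main open problem.

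It would also be interesting to make Lemma 4 deterministic and to extend Theorem 3 to real inputs. Finally, our savings rely on long weights. We do not know whether subquadratic size is possible for the LCS Problem when weights and activations have only polylogarithmically many bits.
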